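# Lower bounds for semi-analytical formulas and preconditioners in convex quadratic SDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toh, Tütüncü and Todd invert the operator $U\circledast U+G\circledast G$, which arises in interior-point methods for convex quadratic semidefinite programming (QSDP), with four matrix products and one element-wise product. They remark that they know of no such formula for $U\circledast U+G\circledast K$. We prove that none of bounded length exists. Our formulas consist of matrix products, element-wise products, sums and transposes of $n\times n$ matrices, with coefficients that may depend arbitrarily on the data. For large $n$ and almost all positive definite $U,G,K$, a formula for the inverse needs $\Omega(\log n)$ steps. At multiplicative depth $d$ it needs $\Omega(dn^{\theta/d})$ steps, for every fixed $\theta\in(0,1)$. In the worst case, short formulas also fail as preconditioners. For every $\ell$ and all sufficiently large $n$, there are arbitrarily ill-conditioned operators of this form for which no formula with $\ell$ steps improves on the condition number given by a diagonal preconditioner by more than a factor $(2\ell)^{O(\ell)}$. The same happens along the central path of a QSDP whose quadratic term is a sum of five Kronecker squares.

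**Keywords:** semidefinite programming, interior-point methods, Kronecker products, linear matrix equations, preconditioning, lower bounds

**AMS subject classification:** 90C22, 90C51, 65F08, 65F45, 68Q17

## 1 Introduction

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, with inner product $X\bullet Y=\mathrm{Tr}(X^TY)$. A convex quadratic semidefinite program has the form

$$(QSDP)\qquad \min_X\ \left\{\tfrac12X\bullet\mathcal Q(X)+C\bullet X\ :\ \mathcal A(X)=b,\ X\succeq0\right\},\tag{1}$$

with $\mathcal Q$ positive semidefinite and $\mathcal A$ linear and surjective. For $G,K\in\mathcal S^n$, let $(G\circledast K)(X)=(GXK+KXG)/2$.

At an iterate with primal matrix $X$ and dual slack $S$, a path-following method for (1) solves a linear system whose Schur complement matrix is $M=\mathcal A\mathcal H^{-1}\mathcal A^T$. For the Nesterov-Todd (NT), dual HKM and HKM scalings, the operator $\mathcal H$ is respectively

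$$\mathcal Q+W^{-1}\circledast W^{-1},\qquad \mathcal Q+S\circledast X^{-1},\qquad \mathcal Q+(X\circledast S^{-1})^{-1},\tag{2}$$

where $W\succ0$ solves $WSW=X$. For the NT scaling and $\mathcal Q=U\circledast U$, Toh, Tütüncü and Todd [14, Lemma 5.1] compute matrices $P$ and $B$ such that

$$\mathcal H^{-1}(V)=P\big(B\circ(P^TVP)\big)P^T,\tag{3}$$

where $\circ$ is the element-wise product. Their algorithm and both of their preconditioners rest on this semi-analytical formula. In [14, Remark 5.1(a)] they point out that its derivation breaks down for

$$\mathcal H=U\circledast U+G\circledast K,\tag{4}$$

and that they know of no substitute. This is why they treat only one scaling and one kind of quadratic term.

We show that there is no substitute of bounded length, even if the coefficient matrices may be computed from the data at unlimited cost. Section 2 defines formulas of length $\ell$ and depth $d$; formula (3) has $\ell=d=5$. Our first result is that, for large $n$ and almost all positive definite data, a formula for the inverse of (4) must have $\ell=\Omega(dn^{\theta/d})$, for any fixed $\theta\in(0,1)$. In particular $\ell=\Omega(\log n)$. For $\mathcal Q=U\circledast U$ with $U\succ0$, the NT scaling is therefore the only one in (2) that always has a formula of bounded length.

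One might still hope for a short formula that is a good preconditioner. We construct families $\mathcal H_\nu$, $0<\nu\le1$, on which a diagonal preconditioner gives condition number $O(1/\nu)$ and every formula below the above threshold gives $\Omega(1/\nu)$. One family has the form (4). The other is the NT operator along the central path of a fixed QSDP. The constants in these estimates depend on $n$.

Our second result removes that dependence. For an absolute constant $c$ and every $n\ge(2d)^{c\ell}$, the families can be chosen so that formulas of length $\ell$ and depth $d$ gain at most a factor $(2d)^{O(\ell)}$ over the diagonal preconditioner, uniformly in $n$ and $\nu$. The lower bounds on condition numbers also hold for the induced preconditioners of $M$, for a suitable $\mathcal A$. No complexity-theoretic assumption is used.

Section 2 gives examples of formulas and reviews earlier work. Section 3 constructs the two families and shows that a good preconditioner for either must encode many long products of a few matrices. Sections 4 and 5 give two different proofs that a short formula cannot do so.

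We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Block rows and block columns are written $[P,Q]$ and $[P;Q]$. For a product of two positive definite operators, $\kappa(\cdot)$ is the ratio of its largest eigenvalue to its smallest.

## 2 Examples and existing work

A *formula of length $\ell$* maps an $n\times n$ matrix $V_0$ to $V_\ell$, where each $V_i$, $1\le i\le \ell$, is one of

$$B_iV_j,\qquad V_jB_i,\qquad B_i\circ V_j,\qquad V_j+V_k,\qquad V_j^T\qquad(j,k<i).\tag{5}$$

The *coefficients* $B_i$ are real $n\times n$ matrices. The choices of operations and indices form the *pattern*. Both may depend on the operator being inverted in any way, but not on $V_0$. The *depth* $d$ is the largest number of steps of the first three kinds along a chain of dependence, or $1$ if there are none. Thus $1\le d\le\ell$.

A formula $\mathcal P$ intended to approximate $\mathcal H^{-1}$ induces the preconditioner $\widehat M=\mathcal A\mathcal P\mathcal A^T$ for $M$. We call $\mathcal P$ *admissible* if $\widehat M$ is symmetric positive definite. If $\mathcal P$ is itself a self-adjoint positive definite operator on $\mathcal S^n$, comparison of Rayleigh quotients gives

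$$\kappa(\widehat M^{-1}M)\le\kappa(\mathcal P\mathcal H).\tag{6}$$

It therefore suffices to bound the left side from below.

Diagonal preconditioners $V\mapsto B\circ V$ have length one. The two preconditioners of [14] are induced by operators $\sum_{k=1}^q\alpha_kB_k\circledast B_k$, which have length $3q-1$ and depth two. The class also contains polynomial preconditioners for (4), and all sums and compositions of exact two-term solves (3).

Two-term matrix equations have classical direct solvers [2]; see [11] for a survey. For more terms, Voet [16] records the existence of a cubic-time direct solver as an open question and constructs approximate inverses of low Kronecker rank, which are formulas of depth two. Toh [13] gives preconditioners for general QSDPs with good asymptotic spectra under nondegeneracy assumptions. Li [7] bounds the best condition number attainable with a single Kronecker product. We know of no earlier lower bound for the class (5). Kronecker rank alone cannot supply one, since the operator (3) can already have Kronecker rank $n$. Counting parameters also fails, since (4) has only $O(n^2)$ of them.

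Our measure of complexity is the dimension spanned by products of matrix entries. It is due to Shoup and Smolensky [10] and was developed further by Raz [8] and by Kumar and Volk [6]; Lemma 3.3 is its standard upper bound. Our task is to make this dimension large within the family (4), losing only a constant fraction of the $n^2$ parameters, and to make the argument survive spectral approximation.

Several other ingredients have known sources. The encoding of several matrices by five subspaces goes back at least to Brenner [3]. The quadratic exponents in Section 4 follow Strassen's degeneration of matrix multiplication [12], and Lemma 4.1 is a coin-weighing argument in the manner of Erdős and Rényi [4]. Section 5 uses the derandomized squaring of Rozenman and Vadhan [9] and the tensor power argument found in [1].

## 3 Two families of operators

A *word system* consists of real $m\times m$ matrices $A=(A_1,\dots,A_g)$ and a nonempty list $\Omega$ of words in the letters $1,\dots,g$. Repetitions and empty words are allowed. For $\omega=a_k\cdots a_1$, put $\omega(A)=A_{a_k}\cdots A_{a_1}$ and $|\omega|=k$. Let $\Psi=\Psi(A)$ be the block column formed by the matrices $\omega(A)$, $\omega\in\Omega$. Put

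$$p=(g+1)m,\qquad \beta=1+\sum_{\omega\in\Omega}\big(1+(g+2)|\omega|\big).$$

Throughout this section we assume

$$\beta\le p,\qquad 10p\le n.\tag{7}$$

We first express multiplication by $\Psi$ as a matrix equation. Let $T_1=\mathrm{Diag}(I,A_1,\dots,A_g)$, with blocks numbered $0,\dots,g$, and let $T_2$ be the permutation matrix that moves block $i$ to block $i+1$ modulo $g+1$. In each word, replace the letter $a$ by $T_2^{g+1-a}T_1T_2^a$, and append a factor $T_1$ on the right. The resulting product is block diagonal with leading block $\omega(A)$.

Form a tree by attaching to a root one path for each word. The edges of the path, starting at the root, are labelled $1$ or $2$ according to the factors of the product, read from right to left. The tree has $\beta$ vertices, which we number $1,\dots,\beta$. For $a=1,2$ define the $p\times p$ matrices

$$E_a=\sum e_ve_v^T,\qquad F_a=\sum e_ue_v^T,$$

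where the sums run over the edges $u\to v$ with label $a$. For $Y\in\mathbb R^{p\times p}$, let

$$\mathcal R(Y)=\sum_{a=1}^2(YE_a-T_aYF_a).\tag{8}$$

If $u\to v$ has label $a$, column $v$ of $\mathcal R(Y)$ is $Ye_v-T_aYe_u$. The two summands in (8) occupy disjoint sets of columns. Let $\mathrm{in}(Y)$ be the first $m$ entries of the root column of $Y$. Let $\mathrm{out}(Y)$ be the first $m$ entries of the leaf columns, stacked in the order of $\Omega$.

**Lemma 3.1** *There is a constant $\Gamma_0$ with the following properties. If all the $A_a$ are orthogonal, one can take $\Gamma_0=\beta$.*

*(a) For each $y\in\mathbb R^m$ there is $Y$ with $\mathrm{in}(Y)=y$, $\mathcal R(Y)=0$ and $\|Y\|_F^2\le\Gamma_0\|y\|^2$.*

*(b) Every $Y$ satisfies $\|\mathrm{out}(Y)-\Psi\,\mathrm{in}(Y)\|^2\le\Gamma_0\|\mathcal R(Y)\|_F^2$.*

**Proof.** For (a), put $[y;0]$ in the root column, propagate it along the edges by $Ye_v=T_aYe_u$, and set the other columns to zero. For (b), consider one path. Its leaf column, minus the product along the path applied to the root column, telescopes into a sum of the columns of $\mathcal R(Y)$ on that path, each multiplied by a partial product. Apply the Cauchy-Schwarz inequality and add over the paths, which share no edges. If the $A_a$ are orthogonal, so are all the partial products. □

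For $X\in\mathcal S^n$, let $Z$ be its submatrix in rows $1,\dots,5p$ and columns $5p+1,\dots,10p$. Partition $Z$ into $p\times p$ blocks $Z_{ij}$. Our constraint map is

$$\mathcal A(X)=[\mathcal A_1(X);\mathcal A_2(X)]=[\mathrm{in}(Z_{11});\mathrm{out}(Z_{11})].\tag{9}$$

It reads distinct entries above the diagonal, so it is surjective, and the same rule defines it on nonsymmetric matrices. It does not depend on the entries of the $A_a$.

**Family I.** Let $\Pi_2$ be the diagonal projector onto the vertices from which an edge with label $2$ leaves, and let $\Pi_1=I-\Pi_2$. All edges leaving a given vertex have the same label, so $\Pi_aF_a=F_a$. The root and the leaves belong to $\Pi_1$. Define

$$L_a=[I;-T_a],\qquad R_a=[\Pi_a(E_1+E_2),\,F_a]\qquad(a=1,2),$$

$$L_3=[I;0],\quad R_3=[0,I],\qquad L_4=[0;I],\quad R_4=[I,0],\qquad L_5=[I;I],\quad R_5=[I,-I].$$

Put $L=[L_1,\dots,L_5]$ and $R=[R_1;\dots;R_5]$. For $0<\nu\le1$, let $D_0=\mathrm{Diag}(\nu I_p,\nu^2I_p,\dots,\nu^5I_p)$ and $D=\mathrm{Diag}(D_0,D_0,I_{n-10p})$. Set

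$$\mathcal H_\nu=U\circledast U+G\circledast K,\qquad U=\mathrm{Diag}(L^TL,RR^T,0)+\nu I,\quad G=\nu D,\quad K=D^{-1}.\tag{10}$$

All three matrices are positive definite.

**Family II.** Each of the five expressions

$$Z_{12},\qquad Z_{21},\qquad Z_{11}-Z_{12}+Z_{21}-Z_{22},\qquad [I,-T_a]\begin{bmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{bmatrix}\begin{bmatrix}E_a\\F_a\end{bmatrix}\quad(a=1,2)\tag{11}$$

has the form $L_j'ZR_j'$. For example, the third has $L_3'=[I,I,0,0,0]$ and $R_3'=[I;-I;0;0;0]$. Set

$$\mathcal H_\nu=\mathcal Q+\nu\mathcal I,\qquad \mathcal Q=\sum_{j=1}^5U_j\circledast U_j,\qquad U_j=\mathrm{Diag}(L_j'^TL_j',R_j'R_j'^T,0),\tag{12}$$

where $\mathcal I$ is the identity operator.

**Remark 3.1** (a) The operator (10) is the dual HKM operator for $\mathcal Q=U\circledast U$ at $(X,S)=(K^{-1},G)$, a point that is poorly centered when $\nu$ is small. It is also the NT operator at the perfectly centered point $(U^{-1},U)$ for $\mathcal Q=G\circledast K$. This $\mathcal Q$ is element-wise multiplication by a positive weight matrix of rank at most two.

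(b) Consider (1) with $\mathcal Q$ from (12), $C=-\mathcal Q(I)$, and the constraints $\mathcal A(X)=0$ and $\mathrm{Tr}\,X=n$. Its central path is $(X,S)=(I,\nu I)$, where all three operators in (2) equal (12). Including the trace constraint in $M$ and $\widehat M$ can only increase $\kappa(\widehat M^{-1}M)$, so we leave it out.

**Proposition 3.1** *There is a constant $\Gamma$ such that the following hold for both families and all $\nu\in(0,1]$. If all the $A_a$ are orthogonal, then $\Gamma\le\beta^{c_0}$ for an absolute constant $c_0$.*

*(a) For each $y\in\mathbb R^m$ there is $X$ with $\mathcal A_1(X)=y$ and $X\bullet\mathcal H_\nu X\le\Gamma\nu\|y\|^2$.*

*(b) Every $X\in\mathcal S^n$ satisfies $\|\mathcal A_2(X)-\Psi\mathcal A_1(X)\|^2\le\Gamma\,X\bullet\mathcal H_\nu X$.*

*(c) Some positive diagonal operator $\mathcal P$ satisfies $\kappa(\mathcal P\mathcal H_\nu)\le\Gamma/\nu$.*

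**Proof.** The constants in $O(\cdot)$ below are bounded by fixed polynomials in $\Gamma_0$, $\|T_1\|$ and $\|F_a\|\le\sqrt\beta$. Since $\beta\ge2$, this gives the assertion about orthogonal matrices.

All Kronecker factors in (10) and (12) are block diagonal for the partition $n=5p+5p+(n-10p)$. Hence $X\bullet\mathcal H_\nu X$ is a sum of nonnegative contributions from the corresponding blocks of $X$. In Family I, the blocks $Z$ and $Z^T$ together contribute

$$2\big(\|LZR\|_F^2+\nu\|LZ\|_F^2+\nu\|ZR\|_F^2+\nu^2\|Z\|_F^2\big)+\nu\sum_{i,j}(\nu^{i-j}+\nu^{j-i})\|Z_{ij}\|_F^2.\tag{13}$$

Let $\Phi=\sum_{j=1}^5L_jZ_{jj}R_j$, a $2\times2$ block matrix. The terms $j=3,4,5$ add up to

$$\begin{bmatrix}Z_{55}&Z_{33}-Z_{55}\\Z_{44}+Z_{55}&-Z_{55}\end{bmatrix},$$

which is an arbitrary matrix whose two diagonal blocks sum to zero. Using $\Pi_aF_a=F_a$, we obtain

$$\Phi_{11}+\Phi_{22}=\mathcal R(Z_{11}\Pi_1+Z_{22}\Pi_2).\tag{14}$$

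For (a), take $Y$ from Lemma 3.1(a), let $Z$ be block diagonal with $Z_{11}=Z_{22}=Y$, and let $X$ vanish outside $Z$ and $Z^T$. By (14), we can choose $Z_{33},Z_{44},Z_{55}$ of norm $O(\|y\|)$ so that $LZR=\Phi=0$. Then (13) is $O(\nu\|y\|^2)$.

For (b), observe that (13) is at least $2\|LZR\|_F^2+\sum_{i\ne j}\|Z_{ij}\|_F^2$. Hence $\|\Phi\|_F^2=O(X\bullet\mathcal H_\nu X)$. The matrix $Z_{11}\Pi_1+Z_{22}\Pi_2$ has the same root and leaf columns as $Z_{11}$, so (14) and Lemma 3.1(b) give (b).

For (c), the operator $G\circledast K$ is diagonal and $G\circledast K\succeq\nu\mathcal I$. With $\mathcal P^{-1}=\mathcal I+G\circledast K$, we get $\frac\nu2\mathcal P^{-1}\preceq\mathcal H_\nu\preceq\max(1,\|U\|^2)\mathcal P^{-1}$.

In Family II, the blocks $Z$ and $Z^T$ contribute $2\sum_j\|L_j'ZR_j'\|_F^2+2\nu\|Z\|_F^2$. For (a), take $Z=\mathrm{Diag}(Y,Y,0,0,0)$, which makes all five expressions (11) vanish. For (b), the first three expressions bound $Z_{12}$, $Z_{21}$ and $Z_{11}-Z_{22}$. The last two then give $\|\mathcal R(Z_{11})\|_F^2=O(X\bullet\mathcal H_\nu X)$, and Lemma 3.1(b) applies. For (c), take $\mathcal P=\mathcal I$. □

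### 3.1 Conditioning of $\widehat M^{-1}M$

Let $M=\mathcal A\mathcal H_\nu^{-1}\mathcal A^T$ for either family. Partition a symmetric positive definite matrix $\widehat M$ of the same order according to (9), and put

$$\widehat\Psi=\widehat M_{21}\widehat M_{11}^{-1}.$$

The next lemma shows that $\widehat\Psi$ is close to $\Psi$ whenever $\kappa(\widehat M^{-1}M)$ is small compared with $1/\nu$, even if it is large in absolute terms.

**Lemma 3.2** *We have $\|\widehat\Psi-\Psi\|^2\le\Gamma^2\nu\,\kappa(\widehat M^{-1}M)$.*

**Proof.** Write $\kappa=\kappa(\widehat M^{-1}M)$. Scaling $\widehat M$ does not change $\widehat\Psi$, so we may assume $M^{-1}\preceq\widehat M^{-1}\preceq\kappa M^{-1}$. We use the identity

$$v^TM^{-1}v=\min\{X\bullet\mathcal H_\nu X:\mathcal A(X)=v\}.\tag{15}$$

Given $y$, let $v=[y;\widehat\Psi y]$. Since $\widehat M^{-1}v=[\widehat M_{11}^{-1}y;0]$, this vector minimizes $v^T\widehat M^{-1}v$ among all vectors with first block $y$. Let $v_0=\mathcal A(X)$, with $X$ from Proposition 3.1(a). Then

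$$v^TM^{-1}v\le v^T\widehat M^{-1}v\le v_0^T\widehat M^{-1}v_0\le\kappa\,v_0^TM^{-1}v_0\le\kappa\Gamma\nu\|y\|^2.$$

Applying Proposition 3.1(b) to the minimizer in (15) gives $\|\widehat\Psi y-\Psi y\|^2\le\Gamma^2\nu\kappa\|y\|^2$. □

The factor $\widehat M_{11}^{-1}$ has at most $n^2$ entries, so we can treat it as one more coefficient matrix. For a pattern $\pi$, let $\mathcal V_\pi$ be the set of matrices $\widehat\Psi$ obtained from all admissible formulas with that pattern. This set depends neither on the entries of the $A_a$ nor on $\nu$.

**Lemma 3.3** *If $\pi$ has length at most $\ell$ and depth at most $d$, then for every $t\ge1$,*

$$\dim\mathrm{span}\{V^{\otimes t}:V\in\mathcal V_\pi\}\le\binom{\ell n^2+dt}{dt}\binom{n^2+t}{t}.\tag{16}$$

**Proof.** By induction over the steps (5), the entries of $\widehat M_{21}$ are polynomials of degree at most $d$ in the entries of the coefficients, of which there are at most $\ell n^2$. Thus $\widehat\Psi^{\otimes t}$ is a tensor-valued polynomial of degree at most $dt$ in these variables and of degree $t$ in the entries of $\widehat M_{11}^{-1}$. Its values lie in the span of its coefficient tensors, and the right side of (16) bounds their number. □

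## 4 Lower bounds for preconditioners, part I

We now construct word systems for which the tensors $\Psi(A)^{\otimes t}$ span a space of dimension $n^{\Omega(t)}$, with $t$ proportional to $n^2$. We begin with a family of binary vectors having many different sums.

**Lemma 4.1** *Fix an integer $h\ge1$. For sufficiently large $r$, put $k=r^h$ and $q=\lfloor r/(2h+6)\rfloor$. There are $q$ lists, each of $k$ vectors in $\{0,1\}^r$, such that adding one vector from each list produces at least $k^q/2$ different integer vectors.*

**Proof.** Choose all entries independently and uniformly. Two selections that differ in exactly $j$ lists have the same sum with probability $\big(\binom{2j}{j}4^{-j}\big)^r\le(3j)^{-r/2}$. Since $\ln(3j)/j$ decreases for $j\ge1$, we have, for $1\le j\le q$ and large $r$,

$$\frac r2\ln(3j)\ge\frac{r}{2q}\,j\ln(3q)\ge(h+3)\,j\ln(3q)\ge(h+2)\,j\ln r.$$

At most $(qk)^j\le r^{(h+1)j}$ selections differ from a given one in $j$ lists. So a given selection shares its sum with another with probability at most $\sum_{j\ge1}r^{-j}\le1/2$. The expected number of selections with an unshared sum is at least $k^q/2$. □

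Fix $\theta\in(0,1)$ and an integer $h$ with $h/(h+3)\ge\theta$. For large $n$, put

$$m=\lfloor n/60\rfloor,\qquad r=\lfloor(m/30)^{1/(h+3)}\rfloor,\qquad w=\lfloor m/(3r)\rfloor,\qquad t=qrw^2,$$

with $k$ and $q$ as in Lemma 4.1. There is $c_1>0$, depending only on $\theta$, such that

$$k/2\ge c_1n^\theta,\qquad t\ge c_1n^2.\tag{17}$$

Index the rows and columns of $m\times m$ matrices by $0,\dots,m-1$. For real parameters $x=(x_{ii'})$ and $z\ne0$, we use the $g=5$ matrices $N_0,N_1,\Sigma,\Lambda,\Lambda^{-1}$, where

$$(N_0)_{ii'}=z^{(i-i')^2},\qquad (N_1)_{ii'}=x_{ii'}z^{(i-i')^2},\qquad \Lambda=\mathrm{Diag}(z^{2wi}),$$

and $\Sigma$ has ones in positions $(i,i+w)$ and zeros elsewhere. For $1\le j\le r$ and $\epsilon\in\{0,1\}$, let $B_{j,\epsilon}=\Lambda^{-j}\Sigma^jN_\epsilon\Lambda^j$. Expanding the square $(i+jw-i')^2$ gives

$$(B_{j,\epsilon})_{ii'}=z^{j^2w^2+(i-i')^2}\,(x_{i+jw,\,i'})^\epsilon\quad\text{if } i+jw<m,\tag{18}$$

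and the other rows vanish. To $\sigma\in\{0,1\}^r$ associate the word $\omega_\sigma=B_{r,\sigma_r}\cdots B_{1,\sigma_1}$, which has at most $4r^2$ letters. Let $\Omega$ consist of the words $\omega_\sigma$ for the $qk$ vectors of Lemma 4.1. Then $\beta\le30r^{h+3}\le m$ and $p=6m$, so (7) holds. By (18), the matrix $\Psi=\Psi(x,z)$ is a polynomial in $x$ and $z$.

**Lemma 4.2** *As $x$ and $z\ne0$ vary, the tensors $\Psi(x,z)^{\otimes t}$ span a space of dimension at least $(k/2)^t$.*

**Proof.** It suffices to find $(k/2)^t$ linearly independent polynomials among the products of $t$ entries of $\Psi$.

Call a pair of integers $(u,v)$ with $0\le u<rw$ and $0\le v<w$ a *cell*. The entry of $\omega_\sigma$ in position $(u+rv,u)$ is a sum over sequences $u=i_0,i_1,\dots,i_r=u+rv$. By (18), the exponent of $z$ in each term is a constant plus $\sum_j(i_j-i_{j-1})^2$. By strict convexity, it is minimized only by $i_j=u+jv$. This sequence does contribute, because $i_j+jw<3rw\le m$. The coefficient of the lowest power of $z$ in this entry is therefore

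$$\prod_{j=1}^r\xi_{u,v,j}^{\ \sigma_j},\qquad\text{where}\quad \xi_{u,v,j}=x_{u+jv+jw,\ u+(j-1)v}.$$

The variables $\xi_{u,v,j}$ are all distinct. Indeed, the difference $v+jw$ of the two subscripts determines $v$ and $j$, and the second subscript then determines $u$.

For each of the $rw^2$ cells, select one vector $\sigma$ from each of the $q$ lists, and multiply all the corresponding entries. This is a product of $t$ entries of $\Psi$. Its lowest coefficient in $z$ is a monomial in $x$, whose exponents record the sum of the vectors selected for each cell. By Lemma 4.1, at least $(k^q/2)^{rw^2}\ge(k/2)^t$ different monomials occur.

Keep one product for each monomial. In a nontrivial linear combination of these products, consider the lowest power of $z$ present in any participating product. Its coefficient is a nontrivial combination of distinct monomials, and so is nonzero. □

**Theorem 4.1** *For each $\theta\in(0,1)$ there are $c>0$ and $n_0$ such that the following hold for $n\ge n_0$. Call a formula of length $\ell$ and depth $d$ short if*

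$$\ell\le c\,d\,n^{\theta/d}.\tag{19}$$

*In particular, every formula of length at most $c\theta\ln n$ is short.*

*(a) There are a word system satisfying (7) and a number $\gamma>0$, which may depend on $n$, such that for both families, all $\nu\in(0,1]$ and every admissible short formula,*

$$\kappa(\widehat M^{-1}M)\ge\gamma/\nu.$$

*The order $1/\nu$ is attained by a diagonal preconditioner.*

*(b) The triples of positive definite matrices $U,G,K\in\mathcal S^n$ for which $(U\circledast U+G\circledast K)^{-1}$ is given by a short formula lie in the zero set of a nonzero polynomial.*

**Proof.** The assertion about length $c\theta\ln n$ follows from $n^{\theta/d}\ge(\theta/d)\ln n$. Take $c\le1/2$. Then (19) and $d\le\ell$ imply $d\le\log_2n$, so there are finitely many short patterns.

By (17), the inequality $\ell\ge d$ and the estimate $\binom ab\le(ea/b)^b$, the right side of (16) is at most $(c_2\ell/d)^{dt}$, with $c_2$ depending only on $\theta$. Decrease $c$ so that $c_2c<\min(1,c_1)$. For a short pattern we then have

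$$(c_2\ell/d)^{dt}\le\big((c_2c)^dn^\theta\big)^t<(k/2)^t.$$

By Lemmas 3.3 and 4.2, for each short pattern $\pi$ some linear functional vanishes on $V^{\otimes t}$ for all $V\in\mathcal V_\pi$, but not on all the tensors $\Psi(x,z)^{\otimes t}$. This gives a polynomial $f_\pi$ that vanishes on $\mathcal V_\pi$ and for which $f_\pi(\Psi(x,z))$ is not identically zero. Let $f$ be the product of the $f_\pi$. Fix $x$ and $z\neq0$ with $f(\Psi(x,z))\ne0$, and use this word system.

There is $\eta>0$ such that $f$ has no zero within distance $\eta$ of $\Psi$. Every admissible short formula has $f(\widehat\Psi)=0$, so Lemma 3.2 gives $\kappa(\widehat M^{-1}M)\ge\eta^2/(\Gamma^2\nu)$. Together with Proposition 3.1(c) and (6), this proves (a).

For (b), keep the map $\mathcal A$. For an arbitrary positive definite triple, put

$$M=\mathcal A(U\circledast U+G\circledast K)^{-1}\mathcal A^T,\qquad \varphi(U,G,K)=f(M_{21}M_{11}^{-1}).$$

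The function $\varphi$ is rational, and it vanishes whenever the inverse is given by a short formula. For the triples (10), Lemma 3.2 with $\widehat M=M$ shows that $M_{21}M_{11}^{-1}\to\Psi$ as $\nu\to0$. Hence $\varphi$ is not identically zero, and its numerator is the required polynomial. □

**Corollary 4.1** *There is an absolute constant $c'>0$ such that the following holds for all sufficiently large $n$. Let $\mathcal Q=U\circledast U$ with any fixed $U\succ0$. For almost all positive definite $X$ and $S$, every formula for the inverse of the HKM or the dual HKM operator in (2) has length at least $c'\ln n$.*

**Proof.** Take $\theta=1/2$. By Theorem 4.1(b) and Fubini's theorem, there is $U_1\succ0$ such that, for almost all $(G,K)$, the inverse of $U_1\circledast U_1+G\circledast K$ has no formula of length at most $(c/2)\ln n$. A simultaneous congruence of the three matrices changes the required length by at most four and preserves null sets. So, at the cost of four steps, the conclusion holds with any $U\succ0$ in place of $U_1$. This covers the dual HKM operator.

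If $\mathcal H$ is the HKM operator, then

$$\big(U^{-1}\circledast U^{-1}+X\circledast S^{-1}\big)^{-1}=\mathcal Q-\mathcal Q\mathcal H^{-1}\mathcal Q.$$

A formula for $\mathcal H^{-1}$ thus gives one for the left side with five more steps, and the first case applies. □

**Remark 4.1** (a) Theorem 4.1(b) applies to almost all triples in any neighborhood of $(I,I,I)$. The failure of exact formulas is therefore not caused by ill-conditioning.

(b) A sum of operators of the form (3) has depth five. For almost all data, such a sum needs $\Omega(n^{\theta/5})$ terms to represent the inverse of (4).

## 5 Lower bounds for preconditioners, part II

The constant $\gamma$ in Theorem 4.1(a) could be very small, which leaves open the possibility that a short formula gains a large factor depending on $n$. To exclude this, we use orthogonal matrices and replace linear independence of polynomials by a packing argument.

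We take eight orthogonal $m\times m$ matrices $A_1,\dots,A_8$ and their transposes, so that $g=16$. The inverse of a word is obtained by reversing it and transposing each letter. Let $\Omega_0$ consist of the 16 one-letter words and 16 copies of the empty word.

We need the following standard fact. There is an absolute constant $\Delta$ such that every finite vertex set carries a regular multigraph, with loops allowed and degree at most $\Delta$, whose normalized adjacency matrix has norm at most $1/2$ on the vectors orthogonal to the constants. For large sets this follows from [5], and for the remaining ones we can use the complete graph with loops.

Put such a graph on $\Omega_j$. Let $\Omega_{j+1}$ contain the word $uv^{-1}$ once for each walk of length two from $u$ to $v$. Then

$$|\Omega_J|\le32\Delta^{2J},\qquad |\omega|\le2^J\quad(\omega\in\Omega_J).\tag{20}$$

In this section $\Omega=\Omega_J$. On $m\times m$ matrices we use the normalized inner product $\langle Y,Y'\rangle=\mathrm{Tr}(Y^TY')/m$ and its norm $|\cdot|$. For two orthogonal tuples $A$ and $A'$, let $\chi(A,A')$ be the mean of $\langle\omega(A),\omega(A')\rangle$ over $\Omega_J$. This is the cosine of the angle between $\Psi(A)$ and $\Psi(A')$. Put $\delta=(2/3)^{J/2}$.

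**Lemma 5.1** *We have $\chi(A,A')\ge0$. If $\chi(A,A')>1-10^{-3}$, there is a matrix $Y$ with*

$$|Y-I|\le\tfrac14,\qquad |A_aY-YA_a'|\le\delta\quad(a=1,\dots,8).$$

**Proof.** The maps $\mathcal O_\omega(Y)=\omega(A)Y\omega(A')^T$ are orthogonal, and $\mathcal O_{uv^{-1}}=\mathcal O_u\mathcal O_v^T$. Let $\mathcal T_j$ be their mean over $\Omega_j$. It is self-adjoint because $\Omega_j$ is invariant under inversion. Since half the words in $\Omega_0$ are empty, $0\preceq\mathcal T_0\preceq\mathcal I$.

The number $\langle Y,\mathcal T_{j+1}Y\rangle$ is the quadratic form of the squared normalized adjacency matrix at the function $u\mapsto\mathcal O_u^TY$. This function has mean $\mathcal T_jY$ and mean square $|Y|^2$. Therefore

$$0\le\langle Y,\mathcal T_{j+1}Y\rangle\le|\mathcal T_jY|^2+\tfrac14\big(|Y|^2-|\mathcal T_jY|^2\big).$$

It follows that $0\preceq\mathcal T_j\preceq\mathcal I$ for all $j$, and that

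$$\mathcal I-\mathcal T_{j+1}\succeq\tfrac34(\mathcal I-\mathcal T_j^2).\tag{21}$$

In particular, $\chi(A,A')=\langle I,\mathcal T_JI\rangle\ge0$.

Define $Y_J=I$ and $Y_j=\mathcal T_jY_{j+1}$ for $j<J$, and let $\varepsilon_j=\langle Y_j,(\mathcal I-\mathcal T_j)Y_j\rangle$. For $\lambda\in[0,1]$ we have $\lambda^2(1-\lambda)\le\frac12(1-\lambda^2)$ and $(1-\lambda)^2\le1-\lambda^2$. Applying these inequalities to $\mathcal T_j$ and using (21), we obtain

$$\varepsilon_j\le\tfrac23\varepsilon_{j+1},\qquad |Y_j-Y_{j+1}|^2\le\tfrac43\varepsilon_{j+1}.$$

If $\varepsilon_J=1-\chi(A,A')<10^{-3}$, summing a geometric series gives $|Y_0-I|\le7\sqrt{\varepsilon_J}\le1/4$. Moreover,

$$\sum_{a=1}^8|A_aY_0-Y_0A_a'|^2=32\,\varepsilon_0\le32\,\delta^2\varepsilon_J\le\delta^2.$$

Take $Y=Y_0$. □

**Lemma 5.2** *There is an absolute constant $J_0$ such that, for all $J\ge J_0$ and all even $m\ge2$, there are $\lceil e^{Jm^2/10}\rceil$ orthogonal tuples any two of which satisfy $0\le\chi(A,A')\le1-10^{-3}$.*

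**Proof.** Let $\Theta$ be skew-symmetric, with independent $N(0,c_3/m)$ entries above the diagonal. Its distribution is invariant under orthogonal conjugation. By the standard norm bound for Gaussian matrices [15, Section 4.4], we can fix the absolute constant $c_3>0$ so that $\|\Theta\|\le1$ with probability at least $1/2$. Draw $\Theta_1',\dots,\Theta_8'$ independently from this distribution conditioned on $\|\Theta\|\le1$, and form the orthogonal matrices $A_a'=(I-\Theta_a')^{-1}(I+\Theta_a')$.

Fix a tuple $A$ of the same form, with parameters $\|\Theta_a\|\le1$. Suppose that $\chi(A,A')>1-10^{-3}$, and take $Y$ from Lemma 5.1. We have

$$(I-\Theta_a)(A_aY-YA_a')(I-\Theta_a')=2(\Theta_aY-Y\Theta_a').$$

The outer factors on the left have norm at most $\sqrt2$, so $|\Theta_aY-Y\Theta_a'|\le\delta$. The ball $|Y-I|\le1/4$ contains a $\delta$-net with at most $(2/\delta)^{m^2}$ points. Some point $\widetilde Y$ of this net satisfies

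$$|\Theta_a\widetilde Y-\widetilde Y\Theta_a'|\le3\delta\qquad(a=1,\dots,8).\tag{22}$$

We bound the probability of (22) for a fixed $\widetilde Y$. Since $\|\widetilde Y-I\|_F^2\le m/16$, at most $m/4$ singular values of $\widetilde Y$ are below $1/2$. Let $P$ be the matrix of right singular vectors, ordered by decreasing singular value. Then (22) confines the upper right $\frac m2\times\frac m2$ block of $P^T\Theta_a'P$ to a fixed Frobenius ball of radius $6\delta\sqrt m$.

Before conditioning, this block consists of $k=m^2/4$ independent $N(0,c_3/m)$ variables. Multiplying the maximum of their density by the volume of the ball bounds the probability by

$$\Big(\frac{m}{2\pi c_3}\Big)^{k/2}\Big(\frac{2\pi e}{k}\Big)^{k/2}(6\delta\sqrt m)^k=(c_4\delta)^{m^2/4},$$

with $c_4$ absolute. Conditioning costs at most a factor two for each $a$. By independence and a union bound over the net,

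$$\Pr\big[\chi(A,A')>1-10^{-3}\big]\le2^8(2/\delta)^{m^2}(c_4\delta)^{2m^2}\le(c_5\delta)^{m^2}.$$

Since $\delta\le e^{-J/5}$, this is at most $e^{-Jm^2/10}$ when $J_0$ is large enough.

Now choose the tuples one at a time. While fewer than $e^{Jm^2/10}$ have been chosen, a random tuple has $\chi\le1-10^{-3}$ with all of them with positive probability. □

**Theorem 5.1** *There is an absolute constant $c$ with the following property. Let $1\le d\le\ell$, put $\mu=(2d)^{c\ell}$, and let $n\ge\mu$. There is a word system satisfying (7) such that, for both families and all $\nu\in(0,1]$:*

*(a) every admissible formula of length at most $\ell$ and depth at most $d$ satisfies*

$$\kappa(\widehat M^{-1}M)\ge\frac1{\mu\nu};$$

*(b) some positive diagonal operator $\mathcal P$ satisfies $\kappa(\mathcal P\mathcal H_\nu)\le\mu/\nu$.*

**Proof.** Let $m$ be the largest even integer with $170m\le n$. For $c$ large we have $m\ge2$ and $n\le340m$. Put $J=\lceil c_6\ell\ln(2d)\rceil$, where the absolute constant $c_6$ will be fixed below and is large enough that $J\ge J_0$. By (20), $\beta\le(2d)^{O(\ell)}$. Once $c_6$ is fixed, we can therefore choose $c$ so that (7) holds and

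$$10^8\,\Gamma^2\le\mu,\qquad\text{where }\Gamma=\beta^{c_0}.$$

Part (b) then holds for every orthogonal tuple, by Proposition 3.1(c).

Suppose that (a) fails for each tuple $A^{(i)}$ of Lemma 5.2, for some family, some $\nu$ and some formula. Let $\widehat\Psi_i$ be the matrix associated with that formula. Lemma 3.2 gives $\|\widehat\Psi_i-\Psi(A^{(i)})\|\le10^{-4}$, and hence

$$\|\widehat\Psi_i-\Psi(A^{(i)})\|_F\le10^{-4}\sqrt m\le10^{-4}\|\Psi(A^{(i)})\|_F.$$

After normalization in the Frobenius norm, these two matrices differ by at most $2\cdot10^{-4}$. The cosine of the angle between $\widehat\Psi_i$ and $\widehat\Psi_{i'}$, for $i\ne i'$, is thus at most $1-6\cdot10^{-4}$ in absolute value.

Take $t=200Jm^2$. The Gram matrix of the normalized tensors $\widehat\Psi_i^{\otimes t}$ has unit diagonal. Each row has fewer than $e^{0.1Jm^2}$ other entries, each of absolute value at most $e^{-0.12Jm^2}$. The matrix is strictly diagonally dominant, so these tensors are linearly independent.

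Put $s=\ell n^2$. There are at most $(6\ell^2)^\ell$ patterns of length at most $\ell$, and this is at most $e^s$ because $\ell\le n$. Each binomial coefficient in (16) is at most $\binom{s+dt}{s}$. Summing (16) over the patterns gives

$$e^{Jm^2/10}\le e^s\binom{s+dt}{s}^2\le e^{3s}\Big(1+\frac{dt}{s}\Big)^{2s}.$$

With $\rho=Jm^2/s$, this reads $\rho/10\le3+2\ln(1+200d\rho)$. It follows that $\rho\le c_7\ln(2d)$, for an absolute constant $c_7$ independent of $c_6$. Hence $J\le340^2c_7\,\ell\ln(2d)$, which is a contradiction if $c_6>340^2c_7$. So (a) holds for at least one of the tuples. □

**Remark 5.1** (a) By (6), no positive definite formula of the stated size improves on the diagonal preconditioner by more than the factor $\mu^2$, either for $\mathcal H_\nu$ or for $M$. For a fixed number of steps this factor is a constant. For $\ell=o(\log n/\log\log n)$ it is $n^{o(1)}$.

(b) In both theorems the formula may be chosen afresh for each $\nu$, and $\widehat M$ is inverted exactly at no charge.

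(c) Family II is consistent with the boundedness result [14, Theorem 4.1]. Its central path converges to $X=I$ and its operator $\mathcal Q$ is singular, so the definiteness assumption of that theorem fails.

## 6 Conclusions and future research

The five-step formula of [14] for $U\circledast U+G\circledast G$ has no analogue of bounded length for $U\circledast U+G\circledast K$. At almost every iterate, the HKM and dual HKM operators for $\mathcal Q=U\circledast U\succ0$ require $\Omega(\log n)$ steps. In the worst case, a bounded number of matrix products and element-wise products improves on diagonal preconditioning by only a constant factor, however their coefficients are computed.

These results concern the formulas (5) and the condition numbers that they attain. They do not bound the running time of arbitrary solvers. Nor do they bound the iteration count of a Krylov method, which can benefit from clustered eigenvalues.

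Two quantitative gaps remain. The Cayley-Hamilton theorem gives an exact formula of length $O(n^2)$, far above our logarithmic lower bound at unrestricted depth. Chebyshev preconditioning gains a factor of order $\ell^2$ with $O(\ell)$ steps, while Theorem 5.1 excludes only gains beyond $(2d)^{O(\ell)}$. It would be interesting to know whether the Chebyshev rate is optimal in the worst case, and whether five is the least number of terms for which a family like (12) exists.
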